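\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage{algorithmicx,algpseudocode}

\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thrm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\overline{\sigma}}

\begin{document}
\title{Error Exponents of Ex Post Truthful Spectrum Auctions in Which the Bidders Are the Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cognitive radios that both sense a channel and bid for it can falsify their observations and valuations together. We study how fast the cost of preventing this vanishes with the number $N$ of radios. Observations are i.i.d.\ given the channel state, with mutually absolutely continuous laws. Truthfulness is exact and ex post, and payments cannot depend on the state. The cost is the worst-case loss of moderator utility (over independent regular priors) or of welfare (over bounded valuations), relative to a moderator that sees the observations. Let $C(s)$ be the Chernoff function of one sensor. Without spatial reuse, the optimal loss has exponent exactly $\max_{s\le1/2}C(s)$. This is the Bhattacharyya distance whenever it falls below the Chernoff information. On connected bipartite interference graphs, the exponent is the strictly smaller number $\max_s C(s)/(1+s)$. We find the exponent for all bipartite graphs, and show that a graph retains the first value exactly when its connected induced bipartite subgraphs have $o(N)$ vertices. For the remaining graphs we give bounds. With finitely many states and finite observation alphabets, we also find the optimal welfare exponents under private state-dependent valuations, for a single channel and for worst-case combinatorial auctions.
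\end{abstract}

\section{Introduction}

A secondary network can sell access to a licensed channel only while the primary user (PU) is silent. The moderator of the network learns whether this is so from the cognitive radios (CRs) themselves. If they report honestly, the probability of a wrong decision decays as $e^{-NC^*}$, where $N$ is the number of CRs and $C^*$ is the Chernoff information \cite{Chernoff}. This exponent is the standard figure of merit in decentralized detection \cite{Tsitsiklis}.

Nadendla, Brahma and Varshney \cite{NBV} pointed out that these sensors are also the buyers. Each CR holds a valuation and an observation, and the auction must elicit both. They combined Myerson's auction \cite{Myerson} with a fusion rule that discards the winner's observation, and showed that the cost of discarding it tends to zero. They left spatial reuse and multiple PUs open.

Their incentive constraint for bids is averaged over the bidder's own observation. It therefore does not cover a CR that adapts its bid to what it has sensed. For example, a narrow winner that has heard the PU may prefer to lower its bid and lose. Three questions follow. How much must the moderator give up to rule out every joint misreport? Does the Chernoff exponent survive? Does the answer depend on which CRs may transmit together? In this paper, we answer them for ex post truthfulness, in the worst case over valuations or their priors.

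\subsection{Recent Work}
A CR's value for the channel depends on the other CRs' observations, and its type is two-dimensional. In such settings efficiency is generically unattainable \cite{JM}, and deterministic ex post implementation is generically trivial \cite{JMMZ}. Bikhchandani \cite{Bikh} showed that nontrivial auctions exist if the good is sometimes withheld. These results do not quantify the unavoidable loss.

Efficiency can be restored by changing the requirements. One may use Bayesian incentives and exploit correlation \cite{CM}, accept approximate ex post truthfulness when agents are informationally small \cite{MP}, or make payments depend on information obtained after the allocation \cite{Mezzetti,Berg}. We keep truthfulness exact, and payments depend on the reports alone, as in \cite{NBV}.

Under these requirements, Hashimoto \cite{Hashimoto} obtained asymptotic efficiency in large markets. Constant-factor approximations are known for valuations that are submodular over signals, whether private \cite{EGZ,EFMM} or public \cite{Feldman}. Exact regret exponents are known for decision problems without incentives \cite{ParkLee}. We know of no earlier work that determines the optimal exponent under exact ex post truthfulness.

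Several of our tools are borrowed. The dependence of a truthful allocation on a single value statistic appears in \cite{EGZ}. Stabilizing an optimizer by random perturbation is familiar from online learning \cite{KV}. Letting non-candidates act as a jury comes from impartial selection \cite{AFPT,NP}. Exchanges along connected bipartite subgraphs describe the edges of the stable set polytope \cite{Chvatal}. Section~\ref{sec:multi} uses the truthful exponential mechanism of \cite{HK}. Our converse amplifies a discrete form of the obstruction in \cite{JMMZ}, and propagates it by a contagion argument in the spirit of \cite{Rubinstein}.

\subsection{Contributions}
Let $C(s)$, $0\le s\le1$, be the Chernoff function of one sensor, so that $C^*=\max_sC(s)$. For $\alpha\in[0,1]$, define
\begin{equation}
\Ex(\alpha)=\max_{0\le r\le\frac12}\Big\{(1-\alpha)C(r)+\alpha(1-r)C\Big(\frac r{1-r}\Big)\Big\}.
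\label{eq:E}
\end{equation}
This function is strictly decreasing, and
\[
\Ex(0)=\max_{0\le s\le1/2}C(s),\qquad \Ex(1)=\max_{0\le s\le1}\frac{C(s)}{1+s}.
\]
For conditionally i.i.d.\ sensors, and interference graphs with at least one edge, we prove the following. The first three results hold for both moderator utility and welfare.
\begin{itemize}
\item When only one CR may transmit, as in \cite{NBV}, the optimal worst-case loss is $e^{-N(\Ex(0)+o(1))}$. If $C$ peaks to the right of $1/2$, truthfulness thus lowers the exponent from the Chernoff information to the Bhattacharyya distance $C(1/2)$.
\item An interference graph retains the exponent $\Ex(0)$ if and only if its connected induced bipartite subgraphs have $o(N)$ vertices.
\item On a bipartite graph whose largest component holds a fraction $\alpha$ of the CRs, the exponent is exactly $\Ex(\alpha)$. No graph has an exponent below $\Ex(1)$, so paths and square grids are already worst possible.
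\item For finitely many PU states, finite alphabets and private state-dependent valuations, the optimal welfare exponent for one channel is the least Bhattacharyya distance between two states. For worst-case combinatorial auctions with $\exp(\mathrm{poly}(N))$ allocations, it is the least value of $\Ex(1)$ over ordered pairs of states.
\end{itemize}

The converses cover all randomized auctions. They concern the worst case, and their hard instances have nearly tied valuations. For regular priors with bounded densities, we give a deterministic truthful auction whose loss has exponent at least $C^*$ on every graph. For non-bipartite graphs with a connected induced bipartite subgraph of linear size, our bounds need not meet.

\section{System Model}\label{sec:model}

\begin{table}[!t]
\centering
\begin{tabular}{cl}
\hline\hline
\textbf{Notation}&\textbf{Description}\\\hline
$t_i,\ u_i$&Valuation and observation of CR $i$\\
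$\psi_i,\ b_i$&Its allocation probability and payment\\
$w_i$&Its weight (valuation or virtual valuation)\\
$c$&Collision cost per transmitting CR\\
$\Lambda,\ q$&Posterior odds of $H_1$, posterior probability of $H_0$\\
$m(G)$&Largest order of a connected induced bipartite subgraph\\
$n(G)$&Largest order of a connected component\\
\hline\hline
\end{tabular}
\caption{Main notation}
\end{table}

\subsection{Sensing Model}
The channel is idle ($H_0$) with probability $\pi_0\in(0,1)$ and busy ($H_1$) with probability $\pi_1=1-\pi_0$. Under $H_h$, the observations $u_1,\dots,u_N$ are i.i.d.\ with law $P_h$, and $\E_h$ denotes expectation. We assume only that $P_0\ne P_1$ are mutually absolutely continuous. This covers hard decisions as well as unquantized measurements. Let $\ell=\log(dP_1/dP_0)$, which we take to be finite everywhere, and put
\[
\Lambda(u)=\frac{\pi_1}{\pi_0}\exp\sum_{j}\ell(u_j),\qquad q(u)=\frac1{1+\Lambda(u)}.
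\]
We write $\Lambda_{-K}$ for the odds computed without the CRs in a set $K$. The Chernoff function is
\[
C(s)=-\log\E_0\,e^{s\ell(u_1)},\qquad 0\le s\le1.
\]
It is continuous, strictly concave and smooth on $(0,1)$, with $C(0)=C(1)=0$. Hence
\begin{equation}
(1-r)\,C\big(r/(1-r)\big)<C(r),\qquad 0<r\le\tfrac12.
\label{eq:persp}
\end{equation}
Since the maximum in \eqref{eq:E} is attained at some $r>0$, this shows that $\Ex$ is strictly decreasing. Also, $C^*/2\le\Ex(1)<\Ex(0)\le C^*$.

\subsection{Auction Model}
CR $i$ values an idle channel at $t_i\in[0,1]$ and a busy channel at zero. The valuations are independent of the state and the observations. The transmitting CRs must form a stable set of a known interference graph $G$, which has at least one edge. The model of \cite{NBV} is the complete graph. For a vector $y$, let $y(S)=\sum_{i\in S}y_i$, and let $\OPT(y)$ be the maximum of $y(S)$ over stable sets, including the empty set.

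An auction maps the reports $(t,u)$ measurably to a lottery over stable sets and to payments. CR $i$ transmits with probability $\psi_i(t,u)$ and pays $b_i(t,u)$ in expectation, whatever the state. The moderator pays $c\ge0$ for each CR that transmits under $H_1$. A fixed sensing cost can be refunded to every CR, as in \cite{NBV}. It cancels from our comparisons, so we omit it.

Throughout, $\pi_0,P_0,P_1$ and $c$ are fixed, and implied constants may depend on them. We place no limit on computation.

\subsection{Some Definitions: Truthfulness, Utilities and Benchmarks}
\begin{defn}[Truthfulness]
An auction is \emph{truthful} if it is ex post incentive compatible and individually rational. That is, for every $i$ and $(t,u)$, the payoff
\[
q(u)\,t_i\,\psi_i(t_i',t_{-i},u_i',u_{-i})-b_i(t_i',t_{-i},u_i',u_{-i})
\]
is maximized at $(t_i',u_i')=(t_i,u_i)$, and is nonnegative there.
\end{defn}

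\begin{defn}[Welfare]
The welfare of an auction, and the best welfare when the observations are public, are
\begin{align*}
W(t)&=\pi_0\,\E_0\sum_i\psi_i\,(t_i-c\Lambda),\\
W^*(t)&=\pi_0\,\E_0\,\OPT(t-c\Lambda\one).
\end{align*}
\end{defn}

A prior $F$ is \emph{regular} if the $t_i$ are independent, each has a positive density $p_i$ on an interval $[a_i,z_i]\subseteq[0,1]$, and each virtual valuation $w_i(x)=x-(1-F_i(x))/p_i(x)$ is nondecreasing. Given a prior, truthfulness is required only for valuations in these intervals.

\begin{defn}[Moderator utility]
$U_0$ is the expected revenue minus the expected collision cost.
\end{defn}

Myerson's payment bound \cite{Myerson}, applied for each fixed $u$, shows that every truthful auction satisfies
\begin{equation}
U_0\le\pi_0\,\E_t\E_0\sum_i\psi_i\,(w_i(t_i)-c\Lambda).
\label{eq:myerson}
\end{equation}
If the observations are public, Myerson's auction attains the largest possible right side, namely
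\[
U_0^*=\pi_0\,\E_t\E_0\,\OPT(w(t)-c\Lambda\one).
\]

To treat both objectives together, we call $w_i$ the \emph{weight} of CR $i$ and set $w_i(x)=x$ when the objective is welfare. We extend a virtual valuation to $\mathbb R$ by the value $\min\{w_i(a_i),-1\}$ below $a_i$ and the value $z_i$ above $z_i$. Every weight is then nondecreasing on $\mathbb R$.

\section{Design of Auctions with Optimal Exponents}\label{sec:design}

\begin{prob}
Find the exponential rates of decay of
\begin{align*}
\Loss_U(G)&=\sup_{F\ \mathrm{regular}}\ \inf\ (U_0^*-U_0),\\
\Loss_W(G)&=\inf\ \sup_{t\in[0,1]^N}\big(W^*(t)-W(t)\big),
\end{align*}
where the infima are over truthful auctions.
\end{prob}

Our auctions price the channel as if it were certainly idle. A prospective winner whose margin is below about $\Lambda$ may then decline, and the channel is wasted. Adding noise of size $\sigma$ to the bids reduces the probability of this to about $\Lambda/\sigma$, but misallocates by about $\sigma$. The ideal choice is $\sigma=\sqrt\Lambda$. The difficulty is that $\Lambda$ is reported by the bidders, and none of them may influence its own price.

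We auction each component of $G$ separately, using the observations of all $N$ CRs. In Lemmas~\ref{lem:perturb}--\ref{lem:ladder}, stable sets and $\OPT$ refer to one component.

\subsection{Perturbed Bids and Shortlists}
Let $Z_1,\dots,Z_N$ be independent and uniform on $[0,1]$. For $\sigma\ge0$ and real bids $t$, let $S_\sigma(t)$ be the stable set maximizing $\sum_{i\in S}w_i(t_i+\sigma Z_i)$. Ties are broken by a fixed order on the stable sets. Put
\[
\Xi(t,\sigma)=\sum_i\big[w_i^+(t_i+\sigma)-w_i^+(t_i)\big].
\]

\begin{lemma}\label{lem:perturb}
For any nondecreasing weights, the following hold.
\begin{enumerate}
\item[(a)] As $t_i$ increases, $S_\sigma(t)$ changes at most once, from a set without $i$ to a set with $i$.
\item[(b)] If $\sigma>0$, lowering $t_i$ by $h$ changes $S_\sigma(t)$ with probability at most $h/\sigma$.
\item[(c)] $\sum_{i\in S_\sigma(t)}w_i^+(t_i)\ge\OPT(w(t))-\Xi(t,\sigma)$.
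\end{enumerate}
\end{lemma}
\begin{proof}
Neither the best set containing $i$ nor the best set avoiding $i$ depends on $t_i$, and only the weight of the former grows with $t_i$. This gives (a). Given $Z_{-i}$, a change in (b) requires $t_i+\sigma Z_i$ to lie in a fixed interval of length $h$. For (c), note that $S_\sigma$ contains no CR of negative perturbed weight. It therefore also maximizes the sum of the numbers $w_i^+(t_i+\sigma Z_i)$, which lie between $w_i^+(t_i)$ and $w_i^+(t_i+\sigma)$.
\end{proof}

For welfare, $\Xi\le N\sigma$. Virtual valuations can be arbitrarily steep, but a similar bound holds on average.

\begin{lemma}\label{lem:xi}
For every regular prior and $\sigma>0$,
\[
\E_t\,\Xi(t,\sigma)\le5N^3\big(\sigma+e^{-N^2}\big).
\]
\end{lemma}
\begin{proof}
Fix a CR, drop its index, and put $\bar F=1-F$. For $0\le y<z$, the point $x_y=\inf\{x:w(x)>y\}$ maximizes $(x-y)\bar F(x)$. The maximum is $\Pi(y)=\E(w(t)-y)^+\in(0,1]$, and $\Pi'(y)=-\bar F(x_y)$ almost everywhere. The CR contributes $\int_0^zg(y)\,dy$ to $\E_t\Xi$, where $g(y)=\bar F(x_y-\sigma)-\bar F(x_y)$.

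Comparing the prices $x_y$ and $x_y-\sigma$ gives
\[
g(y)\le\sigma/(x_y-y)=-\sigma(\log\Pi)'(y).
\]
For $y\ge2\sigma$ we also have $g(y)\le\bar F(y-\sigma)\le\Pi(y-2\sigma)/\sigma$. Let $y_0$ be the least $y\ge0$ with $\Pi(y)\le\sigma^2$. Use the first bound below $y_0$, the second above $y_0+2\sigma$, and $g\le1$ in between. The integral is at most $\sigma(3+2\log^+(1/\sigma))$. This proves the claim for $\sigma\ge e^{-N^2}$, and smaller $\sigma$ follow by monotonicity of $\Xi$.
\end{proof}

\begin{defn}[Shortlist]\label{def:short}
A \emph{shortlist} with scales $\slo(u)\le\shi(u)$ assigns, for each $Z$, a stable set $Y(t,u)$ to all real bids $t$ and observations $u$, so that:
\begin{enumerate}
\item[(i)] $\one\{i\in Y\}$ is nondecreasing in $t_i$ and independent of $u_i$;
\item[(ii)] $Y$ depends on $t$ only through $S_{\slo}(t)$ and $S_{\shi}(t)$;
\item[(iii)] $\one_Y+\one_{Y'}=\one_{S_{\slo}}+\one_{S_{\shi}}$ for some stable set $Y'$.
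\end{enumerate}
In the associated auction, CR $i$ transmits if and only if
\begin{equation}
\Lambda_{-i}\le1\quad\text{and}\quad i\in Y\big(q(u)t_i,\,t_{-i},\,u\big).
\label{eq:win}
\end{equation}
It then pays $\vartheta_i=\inf\{x\ge0:i\in Y(x,t_{-i},u)\}$. The other CRs pay nothing.
\end{defn}

The first condition in \eqref{eq:win} is the leave-one-out fusion rule of \cite{NBV}.

\begin{lemma}\label{lem:loss}
The auction of a shortlist is feasible and truthful for every value of $Z$. If $\slo>0$, its contribution to $U_0^*-U_0$, or to $W^*(t)-W(t)$, is at most
\[
O(N^3)\Big(\E_0\,\shi+\E_0\min\{1,\Lambda/\slo\}+e^{-NC^*}\Big),
\]
uniformly in the regular prior, or in $t$.
\end{lemma}
\begin{proof}
Since $q\le1$, (i) shows that the transmitting CRs form a subset of $Y(t,u)$. Neither $\Lambda_{-i}$ nor $\vartheta_i$ depends on the report of CR $i$. Thus CR $i$ is either excluded or faces a fixed price. A truthful report accepts that price when $q(u)t_i>\vartheta_i$ and rejects it when $q(u)t_i<\vartheta_i$. This proves truthfulness.

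The benchmark is at most $\pi_0\OPT(w(t))$, averaged over $t$ in the case of utility. By the Chernoff bound, the test $\Lambda_{-i}\le1$ errs with probability $O(e^{-NC^*})$ under either hypothesis. Collisions and false exclusions therefore cost $O(Ne^{-NC^*})$.

Suppose that $i\in Y(t,u)$ fails the second condition in \eqref{eq:win}. By (ii), lowering its bid by $(1-q)t_i\le\Lambda$ changes $S_{\slo}$ or $S_{\shi}$. Given $(t,u)$, this has probability at most $2\min\{1,\Lambda/\slo\}$, and it forfeits at most one unit of welfare or revenue.

Payments under $H_1$ are nonnegative. It thus remains to bound the loss under $H_0$ when all of $Y(t,u)$ is served. By (iii) and Lemma~\ref{lem:perturb}(c),
\begin{equation}
\sum_{i\in Y}w_i^+(t_i)\ge\OPT(w(t))-2\,\Xi(t,\shi).
\label{eq:mix}
\end{equation}
This settles the case of welfare.

For revenue, fix $(t_{-i},u,Z)$ with $\vartheta_i<\infty$. Let $\bar x_i=\inf\{x:w_i(x)\ge0\}\ge a_i$ and $\vartheta_i'=\max\{\vartheta_i,\bar x_i\}$. A shortlisted CR has nonnegative perturbed weight at one of the two scales, so $\vartheta_i\ge\vartheta_i'-\shi$. Hence
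\begin{align*}
\vartheta_i\big(1-F_i(\vartheta_i)\big)&\ge\vartheta_i'\big(1-F_i(\vartheta_i')\big)-\shi\\
&=\E_{t_i}\big[w_i^+(t_i)\one\{i\in Y\}\big]-\shi.
\end{align*}
Sum over $i$, and apply \eqref{eq:mix} and Lemma~\ref{lem:xi}.
\end{proof}

\subsection{Choosing the Scale}
In a connected graph, no fixed group of CRs can choose the scale, since any of them might be a contender. We instead arrange the scales in a ladder. Each exchange between consecutive rungs is decided by the CRs that it does not affect.

Fix $r\in(0,\frac12]$ and $M>0$. Let $\hat\ell$ be $\ell$ clipped to $[-M,M]$, and put $L_{-K}=\sum_{j\notin K}\hat\ell(u_j)$ and $L=L_{-\emptyset}$. Let
\[
d=3M\,m(G),\qquad S^k=S_{\exp(rkd)}(t)\quad(k\in\mathbb Z).
\]
Given $u$, take the integer $k$ with $-d/2\le L-kd<d/2$. The \emph{ladder} set $Y$ contains $S^k\cap S^{k+1}$. For each component $K$ of the subgraph induced by $S^k\triangle S^{k+1}$, it also contains $K\cap S^{k+1}$ if $L_{-K}>kd$, and $K\cap S^k$ otherwise. Figure~\ref{fig:ladder} summarizes the rule.

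\begin{figure}[t]
\begin{algorithmic}[1]
\Procedure{Ladder}{$t,u,Z$}
\State $k\gets\lfloor L/d+1/2\rfloor$
\State $Y\gets S^k\cap S^{k+1}$
\ForAll{components $K$ of $G[S^k\triangle S^{k+1}]$}
\If{$L_{-K}>kd$}
\State $Y\gets Y\cup(K\cap S^{k+1})$
\Else
\State $Y\gets Y\cup(K\cap S^k)$
\EndIf
\EndFor
\State \textbf{return} $Y$
\EndProcedure
\end{algorithmic}
\caption{The ladder shortlist. Access and prices follow Definition~\ref{def:short}.}
\label{fig:ladder}
\end{figure}

\begin{lemma}\label{lem:ladder}
The ladder is a shortlist, and both of its scales lie between $e^{rL-d}$ and $e^{rL+d}$.
\end{lemma}
\begin{proof}
The scales are $e^{rkd}$ and $e^{r(k+1)d}$, and the bounds follow from $r\le\frac12$. Every edge within $S^k\cup S^{k+1}$ joins the two sides of one component $K$. Hence $Y$ is stable, as is the set $Y'$ obtained by reversing every choice. This gives (iii), and (ii) is immediate.

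Fix $u$ and raise $t_i$. By Lemma~\ref{lem:perturb}(a), there are at most three successive phases, in which $i$ lies in neither, exactly one, or both of $S^k$ and $S^{k+1}$. Within a phase both sets are constant, and so is $Y$. CR $i$ is outside $Y$ in the first phase and inside it in the last. Its membership is therefore monotone.

It remains to show independence of $u_i$, although $k$ depends on $u_i$. Whenever $i\in S^l\triangle S^{l+1}$, let $K_l$ be its component. This is a connected induced bipartite subgraph, so $|L_{-K_l}-L|\le d/3$. Consequently $L_{-K_l}>ld$ holds for $l<k$ and fails for $l>k$. Since $|k|\le N$, telescoping gives
\begin{multline*}
\one_Y(i)=\one_{S^{-N}}(i)\\
+\sum_{l=-N}^{N}\big(\one_{S^{l+1}}(i)-\one_{S^l}(i)\big)\,\one\{L_{-K_l}>ld\},
\end{multline*}
where terms with $i\notin S^l\triangle S^{l+1}$ are zero. The sets $S^l$ do not depend on $u$, and $i\in K_l$. So the right side does not depend on $u_i$.
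\end{proof}

\begin{thrm}\label{thm:ach}
Let $\Loss$ be $\Loss_U$ or $\Loss_W$, and consider a sequence of graphs $G$ with $N\to\infty$.
\begin{enumerate}
\item[(a)] If $m(G)=o(N)$, then $\Loss(G)\le e^{-N(\Ex(0)-o(1))}$.
\item[(b)] If $n(G)/N\to\beta$, then $\Loss(G)\le e^{-N(\Ex(\beta)-o(1))}$.
\end{enumerate}
\end{thrm}
\begin{proof}
Let $r$ attain the relevant maximum in \eqref{eq:E}, and put $s=r/(1-r)\in(0,1]$. We apply Lemma~\ref{lem:loss} to each component, using $\min\{1,x\}\le x^s$ and $\Ex\le C^*$.

(a) For the ladder,
\begin{align*}
\E_0\,\shi&\le e^d\big(\E_0e^{r\hat\ell}\big)^N,\\
\E_0(\Lambda/\slo)^s&\le(\pi_1/\pi_0)^s\,e^d\big(\E_0e^{s\ell-sr\hat\ell}\big)^N.
\end{align*}
For fixed $M$ we have $d=o(N)$. Both integrands are at most $1+e^\ell$, and both tend to $e^{r\ell}$ as $M\to\infty$, since $s(1-r)=r$. By dominated convergence, both bases tend to $e^{-C(r)}=e^{-\Ex(0)}$.

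(b) In a component $K$ of $G$, take $Y=S_\sigma(t)$ with
\[
\sigma=\Lambda_{-K}^{\,r}\;e^{-|K|(1-r)C(s)}.
\]
No CR in $K$ affects $\sigma$, so this is a shortlist with $\slo=\shi=\sigma$. Since $\sigma^{1+s}=\Lambda_{-K}^se^{-|K|C(s)}$, the conditional mean of $(\Lambda/\sigma)^s$ given $u_{-K}$ under $H_0$ equals $\sigma$. Finally,
\[
\E_0\,\sigma=(\pi_1/\pi_0)^r\,e^{-(N-|K|)C(r)-|K|(1-r)C(s)}.
\]
By \eqref{eq:persp}, this increases with $|K|$, and $|K|\le n(G)$.
\end{proof}

When the prior is spread out, it supplies the noise itself.

\begin{thrm}\label{thm:smooth}
For every graph and every regular prior with densities at most $\bar p$, some deterministic truthful auction has $U_0^*-U_0=O(N^4\,\bar p\,e^{-NC^*})$.
\end{thrm}
\begin{proof}
Take $Y=S_0(t)$ and repeat the proof of Lemma~\ref{lem:loss}, now with $\Xi=0$. A shortlisted CR fails the second condition in \eqref{eq:win} only if $t_i$ lies within $\Lambda$ above a critical bid determined by $t_{-i}$. Since $\bar p\ge1$, this has probability at most $\bar p\min\{1,\Lambda\}$ given $u$. Moreover, $\E_0\min\{1,\Lambda\}=O(e^{-NC^*})$.
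\end{proof}

\section{Limits of Truthful Revelation}\label{sec:converse}

\subsection{Two Constraints on Every Auction}
The first constraint is that a truthful auction cannot separate an optimistic CR with a low valuation from a pessimistic CR with a high one (compare \cite{EGZ}).

\begin{lemma}\label{lem:inv}
Fix a truthful auction, a CR $k$, valuations $t_{-k}$, and profiles $u,u'$ that differ only at $k$. For all but countably many admissible pairs $(t_k,t_k')$ with $q(u)t_k=q(u')t_k'$,
\[
\psi_k(t_k,t_{-k},u)=\psi_k(t_k',t_{-k},u').
\]
\end{lemma}
\begin{proof}
Adding two incentive constraints shows that a type with a strictly larger value $qt_k$ receives at least as large an allocation. For each pair, consider the open interval between its two allocations. Distinct pairs give disjoint intervals, so only countably many are nonempty.
\end{proof}

In particular, a rule that serves CR $k$ above an interior threshold on $t_k$, irrespective of $u_k$, is not ex post truthful. This applies to the rule of \cite{NBV}.

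The second constraint is that the CRs of a connected bipartite subgraph must act as two blocs. Let $V$ induce such a subgraph, with $|V|=m(G)\ge2$ and sides $A$ and $B$. Fix a spanning tree $T$ of it, and put $t_k^0=\deg_T(k)/N$. Then
\[
t_k^0\ge1/N,\qquad t^0(A)=t^0(B)=(|V|-1)/N<1.
\]
For a feasible $\psi$, let $\chi_k=\psi_k$ on $A$ and $\chi_k=1-\psi_k$ on $B$. For $y\in\mathbb R^V$, let $\Delta=y(A)-y(B)$, and define the \emph{regret}
\begin{equation}
R=\max_{S\subseteq V\text{ stable}}y(S)-\sum_{k\in V}\psi_ky_k\ \ge0.
\label{eq:R}
\end{equation}

\begin{lemma}\label{lem:bloc}
If $|y_k-t_k^0|\le1/(2N^2)$ for all $k\in V$, then for all $k,l\in V$,
\[
|\chi_k-\chi_l|\le2NR,\qquad(1-\chi_k)\Delta^++\chi_k\Delta^-\le R.
\]
\end{lemma}
\begin{proof}
For each edge $ij$ of $T$, we have $|\chi_i-\chi_j|=1-\psi_i-\psi_j\ge0$. Let $\xi$ be the sum of these numbers, so that $|\chi_k-\chi_l|\le\xi$. Put $\bar\psi=\chi_k\one_A+(1-\chi_k)\one_B$. Every coordinate of $\bar\psi-\psi$ is at most $\xi$ in absolute value, and $\langle\bar\psi-\psi,t^0\rangle=\xi/N$. Thus $\langle\bar\psi-\psi,y\rangle\ge\xi/(2N)$. Comparing $\langle\bar\psi,y\rangle$ with $\max\{y(A),y(B)\}$ gives
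\[
R\ge\xi/(2N)+(1-\chi_k)\Delta^++\chi_k\Delta^-.\qedhere
\]
\end{proof}

\subsection{The Converse}
We now construct a walk through type profiles. Each step changes one CR's observation and valuation while preserving its value $qt_k$, and hence its allocation. The observations return to where they began, but the valuations do not. At the start $A$ should be served, and at the end $B$ should be. Some profile on the way must therefore incur regret.

\begin{thrm}\label{thm:conv}
Let $\Loss$ be $\Loss_U$ or $\Loss_W$. For any sequence of graphs with $N\to\infty$ and $m(G)/N\to\alpha$,
\[
\Loss(G)\ge e^{-N(\Ex(\alpha)+o(1))}.
\]
\end{thrm}
\begin{proof}
\emph{Step 1: Parameters.} Let $\phi(r)$ be the expression maximized in \eqref{eq:E}. It is strictly concave, with maximizer $r^*>0$. Fix $r\in(0,r^*)$ and $s=r/(1-r)<1$. For $x\in(0,1)$, define the tilted law $dP_x=e^{x\ell+C(x)}dP_0$. Under $P_x$, the mean of $\ell$ is $-C'(x)$, and
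\[
I_x:=D(P_x\|P_0)=C(x)-xC'(x).
\]
Put $\gamma=(1-\alpha)C'(r)+\alpha C'(s)$. Direct calculation gives
\begin{align}
\phi'(r)&=\gamma-\alpha I_s>0,\nonumber\\
\phi(r)&=(1-\alpha)I_r+\alpha I_s+r\phi'(r).\label{eq:phi}
\end{align}
Let $\nu=(\gamma+\alpha I_s)/2$, so that $0<\nu<\gamma$. Set
\[
\delta=e^{-\nu N},\qquad\rho=\delta/N^2,\qquad\zeta=\rho/(2N).
\]
All estimates below are for large $N$.

\emph{Step 2: The prior.} Label the CRs so that $1\in A$ and $2\in B$. For $k\in V$, let $t_k=t_k^0e^{\tau_k}$. Here $\tau_1,\tau_2$ are uniform on $[-\delta,0]$, and the other $\tau_k$ are uniform on $[-\rho,0]$. Valuations outside $V$ are uniform on $[0,e^{-N^2}]$. All are independent.

The virtual valuation of $k\in V$ is $t_k(1+\tau_k)$, so this prior is regular. For either objective,
\begin{equation}
t_k^0(1+2\tau_k)\le w_k(t_k)\le t_k^0(1+\tau_k/2).
\label{eq:wk}
\end{equation}
Fix any truthful auction. Let $R(t,u)$ be the regret \eqref{eq:R} for $y_k=w_k(t_k)-c\Lambda(u)$, and put $\bar R=\E_t\E_0R$. By \eqref{eq:myerson}, or by averaging the welfare loss over the prior, the auction loses at least
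\begin{equation}
\pi_0\big(\bar R-Ne^{-N^2}\big).
\label{eq:reduce}
\end{equation}

\emph{Step 3: The walk.} Since $\ell$ is not a.s.\ constant, there are two disjoint compact intervals in which it lies with positive probability. Draw the following independently.
\begin{itemize}
\item Each CR outside $V$ gets an observation from $P_r$ and a valuation from its prior. These never change.
\item Each CR in $V\setminus\{1,2\}$ gets a \emph{low} observation from $P_0$ and a \emph{high} one from $P_s$.
\item CRs $1$ and $2$ get low and high observations from $P_0$, conditioned on $\ell$ lying in the lower and the upper interval, respectively.
\item Each $\tau_k$ is uniform on $[-\rho+\zeta,-\zeta]$, after which $\tau_2$ is lowered by $\delta/2$.
\end{itemize}

A \emph{move} by CR $k$ switches its observation between low and high, and rescales $t_k$ to keep $qt_k$ fixed. Thus $\tau_k$ changes by the change in $\log(1+\Lambda)$. The walk starts with all observations low and has three stages.
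\begin{enumerate}
\item Raise the CRs of $V\setminus\{1,2\}$ one at a time, in a fixed order.
\item Repeat the following loop $n_0$ times: raise $1$, raise $2$, lower $1$, lower $2$.
\item Undo the first stage, in reverse order.
\end{enumerate}

Let $\Gamma$ be the value of $\Lambda_{-\{1,2\}}$ in the second stage. Let $\lambda_k<\lambda_k'$ be the low and high values of $e^\ell$ for $k=1,2$. One loop lowers $\tau_1$ and raises $\tau_2$ by the same amount,
\begin{align}
\eta&=\log\frac{(1+\Gamma\lambda_1\lambda_2)(1+\Gamma\lambda_1'\lambda_2')}{(1+\Gamma\lambda_1'\lambda_2)(1+\Gamma\lambda_1\lambda_2')}\nonumber\\
&=\Gamma\big[(\lambda_1'-\lambda_1)(\lambda_2'-\lambda_2)+o(1)\big]\quad(\Gamma\to0).
\label{eq:eta}
\end{align}
The product in brackets lies between two positive constants. We take $n_0=\lfloor\delta/(2\eta)\rfloor$.

\emph{Step 4: A typical event.} By the law of large numbers, $N^{-1}\log\Gamma\to-\gamma$ in probability. The mean of $\ell$ under $P_0$, possibly $-\infty$, is smaller than its mean under $P_s$. By the strong law, lowering any final segment of the raised CRs thus increases $\log\Lambda$ by at most $o(N)$, simultaneously for all segments and with probability tending to one. We treat the partial sums of $\log(dP_x/dP_0)$, $x\in\{r,s\}$, in the same way.

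We obtain an event $\mathcal G$ of probability at least $1/2$, determined by the observations, on which the following hold with deterministic $o(1)$ terms.
\begin{enumerate}
\item[(G1)] $\Lambda\le e^{-N(\gamma-o(1))}$ throughout the walk, and $\eta=e^{-N(\gamma\pm o(1))}$.
\item[(G2)] The product of $dP_r/dP_0$ over the CRs outside $V$ is at most $e^{N((1-\alpha)I_r+o(1))}$.
\item[(G3)] The product of $dP_s/dP_0$ over the currently raised CRs of $V\setminus\{1,2\}$ is always at most $e^{N(\alpha I_s+o(1))}$.
\end{enumerate}

Since $\nu<\gamma$, both $\Lambda$ and $\eta$ are $o(\zeta)$ on $\mathcal G$. Each move then changes a $\tau_k$ by at most $\zeta$, and $n_0\eta\le\delta/2$. So the walk stays in the support of the prior. By \eqref{eq:wk}, Lemma~\ref{lem:bloc} applies at every profile visited. The number of these profiles is at most $e^{N(\gamma-\nu+o(1))}$.

\emph{Step 5: Regret along the walk.} Assume $\mathcal G$. At the first profile, $\tau_2\le-\delta/2$ and every other $\tau_k\ge-\rho$. By \eqref{eq:wk},
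\[
\Delta\ge\frac\delta{4N}-2\rho-cN\Lambda\ge\frac\delta{8N}.
\]
The third stage restores every $\tau_k$ with $k\ne1,2$. At the last profile, therefore, $\tau_1\le-\delta/2$ and every other $\tau_k\ge-\rho$. There we have $\Delta\le-\delta/(8N)$.

Given the observations, the vector $\tau$ at any step is a fixed translate of its initial value. Its coordinates are thus independent and have densities. By Lemma~\ref{lem:inv}, a move by CR $k$ almost surely leaves $\chi_k$ unchanged. By Lemma~\ref{lem:bloc}, it changes $\chi_1$ by at most $2N$ times the sum of the regrets before and after the move. The same lemma bounds $1-\chi_1$ at the first profile and $\chi_1$ at the last. Adding these bounds gives, almost surely on $\mathcal G$,
\begin{equation}
1\le\frac{8N}\delta\big(R_{\rm first}+R_{\rm last}\big)+4N\sum_{\rm profiles}R.
\label{eq:walk}
\end{equation}

\emph{Step 6: Change of measure.} Index a profile by its stage and its position in that stage. The index determines which CRs are high. Given observations in $\mathcal G$ for which the index is visited, the valuations there have density at most
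\[
N^4(1-1/N)^{-|V|}\le4N^4
\]
with respect to the prior. The observations there have a density with respect to $P_0^N$. It equals the two products in (G2) and (G3), times a bounded factor for CRs $1$ and $2$. Since $R\ge0$, the mean of $R\,\one_{\mathcal G}$ at any one index is at most
\[
\bar R\;e^{N((1-\alpha)I_r+\alpha I_s+o(1))}.
\]
At the first and last profiles no CR is high, so the term $\alpha I_s$ is absent. Taking expectations in \eqref{eq:walk}, we get
\[
\tfrac12\le\bar R\,e^{N((1-\alpha)I_r+o(1))}\Big(e^{\nu N}+e^{N(\alpha I_s+\gamma-\nu)}\Big).
\]
The last two exponents are equal by the choice of $\nu$. By \eqref{eq:phi},
\[
(1-\alpha)I_r+\nu=\phi(r)+\big(\tfrac12-r\big)\phi'(r).
\]
The $o(1)$ terms do not depend on the auction, so \eqref{eq:reduce} yields
\[
\limsup\Big(-\frac1N\log\Loss(G)\Big)\le\phi(r)+\big(\tfrac12-r\big)\phi'(r).
\]
Let $r\uparrow r^*$. If $r^*<\frac12$, then $\phi'(r)\to0$. If $r^*=\frac12$, then $\phi'(r)$ stays bounded, being positive and decreasing. In both cases the right side tends to $\Ex(\alpha)$.
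\end{proof}

\subsection{The Exact Exponents}
\begin{thrm}\label{thm:main}
Let $\Loss$ be $\Loss_U$ or $\Loss_W$, and consider a sequence of graphs, each with an edge, with $N\to\infty$.
\begin{enumerate}
\item[(a)] $-N^{-1}\log\Loss(G)\to\Ex(0)$ if and only if $m(G)=o(N)$. In particular, this holds for complete graphs.
\item[(b)] If $m(G)/N$ and $n(G)/N$ both tend to $\alpha$, then $-N^{-1}\log\Loss(G)\to\Ex(\alpha)$. This covers all bipartite graphs with $n(G)/N\to\alpha$.
\end{enumerate}
\end{thrm}
\begin{proof}
Combine Theorems~\ref{thm:ach} and~\ref{thm:conv}. For necessity in (a), pass to a subsequence with $m(G)/N\to\alpha>0$ and use $\Ex(\alpha)<\Ex(0)$. A complete graph has $m(G)=2$, and a bipartite graph has $m(G)=n(G)$.
\end{proof}

\section{Multiple Primary Users and Combinatorial Demands}\label{sec:multi}

Let the joint state $\theta$ of the PUs range over a fixed finite set with at least two elements, and let its prior $\pi$ be positive. Given $\theta$, the observations are i.i.d.\ with law $P_\theta$. These laws are distinct and have full support on a fixed finite alphabet. Let $C_{\theta\theta'}$ be the Chernoff function with $P_\theta,P_{\theta'}$ in the roles of $P_0,P_1$.

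A \emph{market} has a finite set $\Omega$ of allocations $\omega=(\omega_1,\dots,\omega_N)$ of bundles, which is closed under replacing any bundle by the empty one. CR $i$ has arbitrary private valuations $t_i(\omega_i,\theta)\in[0,1]$, and the moderator has known costs $c_i(\omega_i,\theta)\in[0,c]$. Both vanish on the empty bundle. Truthfulness is defined as before, with the values
\[
v_i(\omega_i)=\sum_\theta\pi(\theta\mid u)\,t_i(\omega_i,\theta).
\]
Again $\Loss_W$ is the least worst-case expected welfare loss of a truthful auction, relative to public observations.

\begin{thrm}\label{thm:multi}
In this model, the following hold.
\begin{enumerate}
\item[(a)] Fix $k\ge1$. The supremum of $\Loss_W$ over markets with $\log|\Omega|\le N^k$ is $e^{-N(E_{\rm c}+o(1))}$, where
\[
E_{\rm c}=\min_{\theta\ne\theta'}\ \max_{0\le s\le1}\frac{C_{\theta\theta'}(s)}{1+s}.
\]
\item[(b)] The supremum of $\Loss_W$ over markets that give one channel to at most one CR is $e^{-N(E_{\rm b}+o(1))}$, where
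\[
E_{\rm b}=\min_{\theta\ne\theta'}C_{\theta\theta'}(1/2).
\]
\end{enumerate}
\end{thrm}
\begin{proof}
Define
\[
\epsilon_i=\min_\theta\max_{u_i'}\big(1-\pi(\theta\mid u_i',u_{-i})\big).
\]
Call CR $i$ \emph{active} if $\epsilon_i<\frac12$. Inactive CRs receive and pay nothing. For an active CR, the minimizing state $\hat\theta$ has posterior above $\frac12$ at $u$. It is therefore the same for all active CRs, although each of them obtains it from $u_{-i}$ alone. Moreover, $|v_i-t_i(\cdot,\hat\theta)|\le\epsilon_i$.

For the upper bounds, condition on the true state $\theta$ and compare with the best allocation for $\theta$. Put
\[
\Lambda_\theta=\sum_{\theta'\ne\theta}\prod_j\frac{P_{\theta'}(u_j)}{P_\theta(u_j)}.
\]
The likelihood ratios are bounded. Hence, for some constant $\kappa$, if $\kappa\Lambda_\theta<\frac12$ then all CRs are active, $\hat\theta=\theta$, and $\epsilon_i\le\kappa\Lambda_\theta$. In every case the loss is $O(N)$.

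\emph{Upper bound in (a).} Let $\sigma=e^{-NE_{\rm c}}$. Let $X(\omega)$ be the reported welfare of $\omega$ in state $\hat\theta$. Define $X_i$ in the same way, with $v_i$ in place of $t_i(\cdot,\hat\theta)$. Let $\mu$ and $\mu_i$ be the laws on $\Omega$ proportional to $e^{X/\sigma}$ and $e^{X_i/\sigma}$. Draw $\omega$ from $\mu$, and let each active CR $i$ keep $\omega_i$ with probability
\[
e^{-2\epsilon_i/\sigma}\mu_i(\omega)/\mu(\omega)\ \in\ [e^{-4\epsilon_i/\sigma},1].
\]
The result is feasible. The probabilities with which CR $i$ receives its nonempty bundles form the gradient of
\[
\Phi_i(v_i)=e^{-2\epsilon_i/\sigma}\,\sigma\log\sum_\omega e^{X_i(\omega)/\sigma}.
\]
This function is convex, nondecreasing and determined by the other CRs' reports. Charging $\langle\nabla\Phi_i(v_i),v_i\rangle-\Phi_i(v_i)+\Phi_i(0)$ therefore makes the auction truthful.

The mean of $X$ under $\mu$ is within $\sigma\log|\Omega|$ of its maximum. So the expected loss is at most
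\[
\sigma\log|\Omega|+O(N)\,\E_\theta\min\{1,\Lambda_\theta/\sigma\}.
\]
The last expectation is at most $\sum_{\theta'\ne\theta}\min_s\sigma^{-s}e^{-NC_{\theta\theta'}(s)}$, and each summand is at most $\sigma$.

\emph{Upper bound in (b).} For each state $\theta$, build a ladder $Y_\theta$ on the complete graph, with $r=\frac12$, weights $w_i(x)=x-c_i(\theta)$, and
\[
L_{-K}=\max_{\theta'\ne\theta}\sum_{j\notin K}\log\frac{P_{\theta'}(u_j)}{P_\theta(u_j)}.
\]
Let $M$ bound all the log-likelihood ratios in absolute value. Then $|L|\le MN$, $|L_{-K}-L|\le M|K|$, and $L_{-K}$ ignores the observations in $K$. Lemma~\ref{lem:ladder} used nothing else about $L$.

An active CR $i$ wins if $i\in Y_{\hat\theta}(v_i-\epsilon_i,\,t_{-i}(\hat\theta),\,u)$. It pays the infimum of the values $v_i\ge0$ for which this holds. That price is independent of its report, so the auction is truthful. It is feasible because
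\[
t_i(\hat\theta)-2\epsilon_i\le v_i-\epsilon_i\le t_i(\hat\theta).
\]
When $\kappa\Lambda_\theta<\frac12$, the shortlisted CR has weight at least $-\shi$, so \eqref{eq:mix} and Lemma~\ref{lem:perturb}(b) bound the loss by $O(N)(\shi+\Lambda_\theta/\slo)$. Both scales are within constant factors of $\sqrt{\Lambda_\theta}$. The loss is thus $O(N\sqrt{\Lambda_\theta})$, and this also holds when $\kappa\Lambda_\theta\ge\frac12$. Finally, $\E_\theta\sqrt{\Lambda_\theta}\le\sum_{\theta'\ne\theta}e^{-NC_{\theta\theta'}(1/2)}$.

\emph{Lower bounds.} Choose a minimizing pair $(\theta,\theta')$. In (b), order it so that $C_{\theta\theta'}$ peaks in $[\frac12,1]$, which is possible since $C_{\theta'\theta}(s)=C_{\theta\theta'}(1-s)$. Take zero costs, and let $\Omega$ consist of the stable sets of a path in (a) and of a complete graph in (b). With $P_0=P_\theta$ and $P_1=P_{\theta'}$, the claimed exponent is $\Ex(\alpha)$, where $\alpha=1$ in (a) and $\alpha=0$ in (b).

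Consider types that value access at $0$ in state $\theta'$ and at $t_i$ in every other state. Their value is $qt_i$, where $q=1-\pi(\theta'\mid u)$. Write $q=1/(1+\Lambda')$. Then $\Lambda'\le\Lambda$, where $\Lambda$ denotes the posterior odds of $\theta'$ against $\theta$. Also, $\Pr(u)\,q(u)\ge\pi(\theta)P_\theta^N(u)$. The proof of Theorem~\ref{thm:conv} therefore applies with $\Lambda'$ in place of $\Lambda$, provided that the asymptotic formula \eqref{eq:eta} for $\eta$ survives. For this it suffices that $\Lambda'/\Lambda\to1$ in probability at the four profiles of the loop.

At those profiles, the empirical law of the observations tends to $Q=P_s$ in (a) and to $Q=P_r$ in (b). For any third state $\theta''$,
\begin{align*}
D(Q\|P_\theta)<\Ex(\alpha)&\le\max_xC_{\theta\theta''}(x)\\
&\le\max\{D(Q\|P_\theta),D(Q\|P_{\theta''})\}.
\end{align*}
The three inequalities follow from \eqref{eq:phi}, the minimality of the pair, and Jensen's inequality. Hence $D(Q\|P_{\theta''})>D(Q\|P_\theta)$, and the odds of $\theta''$ against $\theta$ tend to zero. This gives $\Lambda'/\Lambda\to1$.
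\end{proof}

\section{Numerical Examples}

Table~\ref{tab:ex} evaluates the exponents for three sensors. The first uses the operating point $P_f=0.1$, $P_d=0.9$ from the simulations in \cite{NBV}, for which $e^{-C(s)}=0.9\cdot9^{-s}+0.1\cdot9^s$. The second is an energy detector whose output is exponential with mean $1$ under $H_0$ and mean $100$ under $H_1$. It has $C(s)=s\log100+\log(1-0.99s)$. The third observes a shift $\mu$ in unit Gaussian noise, so that $C(s)=s(1-s)\mu^2/2$.

\begin{table}[!t]
\centering
\begin{tabular}{lccc}
\hline\hline
\textbf{Sensor}&$C^*$&$\Ex(0)$&$\Ex(1)$\\\hline
Hard decision&$0.511$&$0.511$&$0.349$\\
Energy detector&$2.114$&$1.619$&$1.202$\\
Gaussian shift&$\mu^2/8$&$\mu^2/8$&$(3-2\sqrt2)\mu^2/2$\\
\hline\hline
\end{tabular}
\caption{Exponents in nats per CR: honest detection, auctions without reuse, and auctions on connected bipartite graphs}
\label{tab:ex}
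\end{table}

The two symmetric sensors keep the Chernoff exponent when only one CR may transmit. On a path or a square grid, they lose almost a third of it. The energy detector loses almost a quarter even without reuse. For hard decisions with $P_d<1$ fixed and $P_f\to0$, we have $C(s)\to-s\log(1-P_d)$ for $s<1$. Both $\Ex(0)/C^*$ and $\Ex(1)/C^*$ then tend to $1/2$, the smallest possible ratio.

\section{Conclusion and Future Directions}
When the sensors are also the bidders, exact ex post truthfulness has an exponentially small cost, but its worst-case exponent can lie below that of honest detection. The exponent depends on how many CRs can be drawn into a single exchange of the channel, because only the remaining CRs can referee that exchange. We determined it for bipartite graphs, for graphs without large connected induced bipartite subgraphs, and for two classes of markets with several PU states.

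If $m(G)/N\to\alpha$ and $n(G)/N\to\beta$ with $0<\alpha<\beta$, we have shown only that the exponent lies between $\Ex(\beta)$ and $\Ex(\alpha)$. The balanced complete tripartite graph is the simplest open case. It is also open whether the Bhattacharyya exponent can be reached when a fixed number of distinct channels is sold to CRs with combinatorial valuations.

\end{document}
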